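\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\para}[1]{\smallskip\noindent\textbf{#1:}\ }
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Truly Subcubic Processor-Oblivious Matrix Multiplication in Polylogarithmic Span and Quadratic Space, Using Atomic Addition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under work stealing, fast recursive matrix multiplication pays for a short critical path with memory that grows polynomially with the processor count. The known remedies give up either the short critical path or the subcubic work. We show that neither loss is necessary when atomic addition has unit cost. Over any ring, our processor-oblivious algorithm has $O(n^{2.97})$ work, $O(\log^{3/2}n)$ span and $O(n^2+p\log n)$ space on $p$ processors, for every $p$ and every busy-leaves scheduler. Triangles in a graph can be counted within the same bounds with no atomic operations.

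We also study tasks that share no temporary storage, keep $O(M)$ private words, and add their results to the output. Over any fixed field and for $M\le n$, we obtain $O(n^3/\sqrt M)$ work, and we prove a matching lower bound for bilinear tasks. Blocking would give this bound only if the matrix multiplication exponent were $2$. As a consequence, triangles can be counted from a read-only adjacency matrix in $O(n^{2.5})$ time and $O(n)$ words.
\end{abstract}

\section{Introduction}

\begin{figure*}[t]
\centering
\begin{tabular}{lllll}
\toprule
Algorithm & Work ($T_1$) & Time ($T_\infty$) & Extra space ($S_p$) & Conditions\\
\midrule
Parallel inner products & $O(n^3)$ & $O(\log n)$ & stacks only & \\
Parallel Strassen & $O(n^{\omega_0})$ & $O(\log^2 n)$ & $O(p^{1-2/\omega_0}n^2)$ & \\
Space-adaptive Strassen \cite{Ahmad} & $O(n^{\omega_0})$ & $O(n^{\omega_0-2}\log^2n)$ & $O(n^2)$ & \\
\textsc{Star-Strassen-1} \cite{Tang} & $O(p^{(3-\omega_0)/2}n^{\omega_0})$ & $O(\log^2 n)$ & $O(n^2)$ & atomic add; knows $p\le n^2$\\
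\midrule
\textsc{Shared-MM} (Theorem~\ref{thm:main}) & $O(n^{2.97})$ & $O(\log^{3/2}n)$ & $O(n^2)$ & atomic add\\
Triangle counting (Theorem~\ref{thm:tri}) & $O(n^{2.97})$ & $O(\log^{3/2}n)$ & $O(n^2)$ & \\
\textsc{Private-MM} (Theorem~\ref{thm:private}) & $O(n^3/\sqrt M)$ & $O(\log^2 n)$ & $O(pM)$ & atomic add; field; $M\le n$; a table\\
\bottomrule
\end{tabular}
\caption{New and earlier bounds, all in the model of Section~\ref{sec:model}. Here $\omega_0=\log_27$, and every row needs a further $O(p\log n)$ words of stack. The time reported in \cite{Tang} for \textsc{Star-Strassen-1} is $O(\sqrt p\log n)$, because that paper serializes additions to the same cell.}
\label{fig:results}
\end{figure*}

A processor-oblivious algorithm exposes its parallelism and leaves the rest to the runtime system. With randomized work stealing, an algorithm of work $T_1$ and span $T_\infty$ runs in expected time $T_1/p+O(T_\infty)$ and incurs $O(pT_\infty)$ expected steals \cite{BL}. One therefore wants little work, a polylogarithmic span, and no more memory than the data occupy. Tang \cite{Tang} asked how far these goals can be reconciled for matrix multiplication (MM), including Strassen-like algorithms.

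Consider a recursive algorithm with exponent $\omega_0>2$, such as Strassen's \cite{Strassen}. If all its recursive calls are forked, a work-stealing scheduler may keep $\min\{7^d,p\}$ calls of depth $d$ alive. The space is then of order
\begin{equation}
\sum_d \min\{7^d,p\}\,(n/2^d)^2=O(p^{1-2/\omega_0}n^2).
\end{equation}
There are two known ways back to $O(n^2)$ space.
\begin{enumerate}
\item Run the upper levels serially \cite{MT,CAPS,Ahmad}. If this is to work for all $p$, the span becomes a power of $n$.
\item Use the classical algorithm at the upper levels, and the fast one on blocks that fit in $M$ words per processor \cite{Tang}. The work becomes
\begin{equation}\label{eq:block}
O\big(n^3/M^{(3-\omega_0)/2}\big).
\end{equation}
With $M=n^2/p$, this approaches $n^3$ as $p$ approaches $n^2$.
\end{enumerate}
Better exponents, including the recent bound $\omega\le 9/4$ \cite{OpenAI,ABZ}, change the powers in these tradeoffs but do not remove them. Nor does it help to let the blocks add into the output concurrently at no charge.

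This raises two questions. Is \emph{any} exponent below $3$ compatible with polylogarithmic span and quadratic space under work stealing? And is \eqref{eq:block} the best use of $M$ words of private memory?

\para{Our Contributions (Figure~\ref{fig:results})}
\begin{itemize}
\item With unit-cost atomic addition, the answer to the first question is yes. Over any ring, \textsc{Shared-MM} has $O(n^{2.97})$ work, $O(\log^{3/2}n)$ span and $O(n^2+p\log n)$ space. It is deterministic, is not recursive, and does not know $p$. We know of no earlier truly subcubic algorithm with these span and space bounds under work stealing.

\item Triangle counting has the same bounds with no atomic operations. Run serially, the algorithm takes $O(n^{2.97})$ time and makes only $O(n^2\sqrt{\log n})$ writes outside a constant number of registers. By contrast, Strassen's algorithm cannot avoid writes \cite{Carson}.

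\item Over a fixed field and for $M\le n$, \textsc{Private-MM} replaces \eqref{eq:block} by $O(n^3/\sqrt M)$. It leaves its inputs unchanged and only adds to its output. This work is optimal, up to a constant, for algorithms made of independent bilinear tasks. For triangle counting with a read-only adjacency matrix and $O(n)$ words, the time is $O(n^{2.5})$, where blocking with $\omega\le9/4$ gives $n^{2.625+o(1)}$.
\end{itemize}

\para{Organization}
Section~\ref{sec:model} fixes the models. Section~\ref{sec:shared} constructs \textsc{Shared-MM}. Section~\ref{sec:private} gives \textsc{Private-MM} and the lower bound. Section~\ref{sec:concl} lists what remains open and reviews related work.

\section{Cost Models and Programming Model}\label{sec:model}

\para{Parallel Performance Model}
We use binary fork-join computations. The work $T_1$ is the number of instructions. The time $T_\infty$, or span, is the length of a longest dependency path. Forks, joins, ring operations and operations on $O(\log n)$-bit words each cost one unit. A parallel loop or a parallel sum over $\ell$ items thus adds $O(\log \ell)$ to the span.

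\para{Memory Model}
A word holds a ring element or $O(\log n)$ bits. Inputs are read-only, and concurrent reads are allowed. The space $S_p$ is the peak number of words in use on $p$ processors, not counting inputs and output. We assume a scheduler with the \emph{busy-leaves} property, such as work stealing \cite{BL}. Under such a scheduler the live frames lie on at most $p$ root-to-leaf paths of the spawn tree. In particular, $S_p\le pS_1$ when memory is allocated in frames.

\para{Programming Model}
The instruction $\textsc{add}(c,x)$ adds $x$ to cell $c$ atomically and returns nothing. We charge it one unit, as in machines that combine concurrent additions \cite{Gottlieb}. This is a stronger model than that of \cite{Tang}. Our algorithms read a cell only after all additions to it have been joined, so their results do not depend on the schedule. A program is \emph{race-free} if no cell is accessed by two logically parallel instructions of which one modifies it.

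We write $[k]=\{1,\dots,k\}$, and $v_L$ for the restriction of a vector $v$ to the positions in $L$, in increasing order. A linear form \emph{has $\ell$ terms} if it is given as a sum of $\ell$ signed variables, with repetition allowed.

\section{MM with Shared Encodings}\label{sec:shared}

\para{Organization}
Section~\ref{sec:thin} builds an algorithm for a thin matrix product. It has hardly more multiplications than outputs, and its left factors are short sums. Section~\ref{sec:square} combines it with its transpose to multiply square matrices. Section~\ref{sec:tri} removes the atomic additions for triangle counting.

\subsection{A Thin Product with Short Left Factors}\label{sec:thin}

Fix an integer $s\ge1$ and put
\[
K=\binom{8s}{s},\quad D=8^s,\quad h=21s,
\]
\[
a=2^h,\qquad c=K\,7^{7s}\,2^h .
\]
The ratio $K7^{7s}/8^{8s}$ is the probability that a binomial variable with parameters $8s$ and $1/8$ equals its mean. It is at most $1$, and it is $\Theta(1/\sqrt s)$ by Stirling's formula. Since $8^8/7^7<2^{4.35}$ and $(3/4)^{21}<2^{-8.7}$, we have
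\begin{equation}\label{eq:params}
K\le2^{4.35s},\qquad Dc\le2^{48s},\qquad K^2(3/4)^h\le1 .
\end{equation}
The saving in work will come from the fact that $K$ is exponentially smaller than $D^2=2^{6s}$.

\begin{lemma}\label{lem:thin}
There are $R=O(\sqrt s\,ac)$ triples $(\alpha_r,\beta_r,\gamma_r)$ of integer linear forms, on $a\times D$, $D\times c$ and $a\times c$ matrices respectively, whose coefficients satisfy
\begin{equation}\label{eq:brent}
\sum_{r}\alpha_r(i,k)\beta_r(k',j)\gamma_r(i',j')=\delta_{ii'}\delta_{kk'}\delta_{jj'} .
\end{equation}
The forms $\alpha_r$, $\beta_r$ and $\gamma_r$ have at most $K$, $KD$ and $aK$ terms. Each position $(i,j)$ occurs in at most $K^2D$ terms of all the $\gamma_r$ together.

Each of these four kinds of lists can be enumerated by a parallel loop of the stated length, at $O(s)$ operations per item. This uses tables that can be built in $O(2^{36s})$ work and $O(s)$ span.
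\end{lemma}

\begin{proof}
Equation~\eqref{eq:brent} says that
\[
(XY)[i,j]=\sum_r\gamma_r(i,j)\,\alpha_r(X)\,\beta_r(Y)
\]
for matrices $X,Y$ of indeterminates. We construct such an identity. Throughout, $L$ and $L'$ range over the $K$ subsets of $[8s]$ of size $s$.

\para{A code}
Number these subsets by distinct vectors in $\mathbb F_2^{5s}$. Let $\sigma_L\in\mathbb F_2^h$ be the image of the number of $L$ under a uniformly random $h\times5s$ Toeplitz matrix. For $L\ne L'$ the difference $\sigma_L-\sigma_{L'}$ is uniform. Hence $2^{-\dist(\sigma_L,\sigma_{L'})}$ has mean $(3/4)^h$, where $\dist$ is Hamming distance. By \eqref{eq:params}, we can fix a matrix for which
\begin{equation}\label{eq:code}
\sum_{L\ne L'}2^{-\dist(\sigma_L,\sigma_{L'})}\le1 .
\end{equation}

Let $w$ consist of $h$ pairs of bits $(w_{\ell,0},w_{\ell,1})$. Define
\[
i_L(w)=(w_{\ell,\sigma_L(\ell)})_{\ell\in[h]},\quad
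j_L(w)=(w_{\ell,1-\sigma_L(\ell)})_{\ell\in[h]} .
\]
For each $L$, the map $w\mapsto(i_L(w),j_L(w))$ is a bijection. Wherever $\sigma_L$ and $\sigma_{L'}$ differ, $i_L$ and $j_{L'}$ read the same bit of the pair. So $(i_L(w),j_{L'}(w))$ takes only $4^h2^{-\dist(\sigma_L,\sigma_{L'})}$ values.

\para{The products}
Index the rows of $X$ by $\{0,1\}^h$ and the inner dimension by $[8]^s$. Index the columns of $Y$ by the triples $(L,u,j)$ with $u\in[7]^{\bar L}$ and $j\in\{0,1\}^h$, where $\bar L=[8s]\setminus L$.

Extend $Y$ to all $u\in[8]^{\bar L}$ as follows. If $u$ contains $e$ eights, set
\[
Y[k,(L,u,j)]=(-1)^e\sum_{u'}Y[k,(L,u',j)],
\]
where $u'$ ranges over the $7^e$ ways to replace the eights by elements of $[7]$. The extended matrix sums to zero along every single coordinate of $u$.

For $v\in[8]^{8s}$, put
\begin{align*}
x_L(v,w)&=X[i_L(w),v_L],\\
y_L(v,w)&=Y[v_L,(L,v_{\bar L},j_L(w))],
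\end{align*}
and let $P(v,w)=\sum_Lx_Ly_L$. Then
\begin{equation}\label{eq:agg}
P=\Big(\sum_Lx_L\Big)\Big(\sum_{L'}y_{L'}\Big)-\sum_{L\ne L'}x_Ly_{L'} .
\end{equation}
For fixed $v$, the first summand needs $4^h$ \emph{main} products, one for each $w$. The second needs one \emph{cross} product for each $L\ne L'$ and each value of $(i_L(w),j_{L'}(w))$. By \eqref{eq:code} there are at most $4^h$ of these. Therefore
\[
R\le2\cdot8^{8s}4^h=O(\sqrt s\,ac).
\]

\para{The outputs}
Given a row $i$ and a column $(L,u,j)$ with $u\in[7]^{\bar L}$, let $w$ be determined by $i_L(w)=i$ and $j_L(w)=j$. We claim that
\begin{equation}\label{eq:decode}
(XY)[i,(L,u,j)]=\sum_{v:\ v_{\bar L}=u}P(v,w).
\end{equation}
The summands $x_Ly_L$ add up to the left side by definition. For $L'\ne L$, choose $\ell\in L\setminus L'$, which exists because the two sets have equal size. Then $x_{L'}$ does not depend on $v_\ell$, while $y_{L'}$ sums to zero along $v_\ell$. So the summands $x_{L'}y_{L'}$ cancel. This proves \eqref{eq:decode}, which together with \eqref{eq:agg} defines the $\gamma_r$.

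\para{The term counts}
Equation~\eqref{eq:decode} uses only vectors $v$ with at most $s$ eights. We set all three forms to zero for every other $v$. Each remaining $y_L$ has at most $7^s\le D$ terms, so $\alpha_r$ and $\beta_r$ have at most $K$ and $KD$ terms.

An output uses $D$ vectors $v$ and at most $K^2$ products for each. Conversely, a product fixes $v$ and all but at most $h$ bits of $w$. An output that uses it is determined by these bits and by the set $L$ in \eqref{eq:decode}. This leaves at most $aK$ candidates.

All these lists are generated by selecting and rearranging $O(s)$ digits, and skipping invalid candidates. We tabulate the subsets, their codewords, and the starting index of the cross products of each pair $(L,L')$. An index $r$ is then decoded by binary search in $O(s)$ steps. To find the code, test \eqref{eq:code} for all of the at most $2^{26s}$ Toeplitz matrices in parallel. This takes $O(s\,2^{26s}K^2)=O(2^{36s})$ work and $O(s)$ span. The other tables are built by prefix sums within the same bounds.
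\end{proof}

\subsection{The \textsc{Shared-MM} Algorithm}\label{sec:square}

Lemma~\ref{lem:thin} has so few products that we can afford one accumulator for each. Up to the factor $O(\sqrt s)$, it therefore updates memory $D$ times less often than the classical algorithm does. It reads its left operand $K/D$ times more often.

By \eqref{eq:brent}, the same forms also multiply an $a\times c$ matrix by a $c\times D$ matrix, with $\alpha$ and $\gamma$ exchanging roles. In this transposed algorithm we can afford to store all the left factors. It reads $D$ times less often and updates $K/D$ times more often.

We apply the two algorithms to different digits of the indices. Reads and updates then both fall by the factor $D^2/K$. The right factors are too many to store, so we compute each one when it is needed and use it at once for many rows.

\para{Indices}
Let $s=\lfloor(\log_2n)/53\rfloor$. If $s=0$, then $n$ is bounded and we use the classical algorithm. Otherwise put
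\[
n_1=\lceil n/a^2\rceil,\qquad n_2=\lceil n/(Dc)\rceil .
\]
Since $a^2=2^{42s}\le n$ and $Dc\le n$, implicit padding with zeros at most doubles each dimension. We write the row, inner and column indices of $C=AB$ as
\begin{align*}
(i_0,i_1,i_2)&\in[n_1]\times[a]\times[a],\\
(k_0,k_1,k_2)&\in[n_2]\times[D]\times[c],\\
(j_0,j_1,j_2)&\in[n_2]\times[c]\times[D].
\end{align*}
Divide the $n_1\ge2^{11s}$ values of $i_0$ into $g=\lceil\sqrt s\,\rceil$ nearly equal batches. Figure~\ref{fig:alg} shows the treatment of one batch. The batches run one after another and reuse the arrays $\hat A$ and $\hat C$.

\begin{figure*}[t]
\begin{tabbing}
99\quad\=\qquad\=\qquad\=\qquad\=\kill
\textsc{Shared-MM}$(C,A,B)$, for one batch of values of $i_0$\\[2pt]
1\>\textbf{parallel for} all $(i_0,j_0,i_2,j_2,r)$: $\ \hat C[i_0,j_0,i_2,j_2,r]\gets0$\\[2pt]
2\>\textbf{parallel for} all $(i_0,k_0,i_1,k_1,t)$: $\ \hat A[i_0,k_0,i_1,k_1,t]\gets\sum_{i_2,k_2}\gamma_t(i_2,k_2)\,A[(i_0,i_1,i_2),(k_0,k_1,k_2)]$\\[2pt]
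3\>\textbf{parallel for} all $(k_0,j_0,r,t)$\\[2pt]
4\>\>$f\gets\sum_{k_1,j_1,j_2,k_2}\beta_r(k_1,j_1)\,\beta_t(j_2,k_2)\,B[(k_0,k_1,k_2),(j_0,j_1,j_2)]$\\[2pt]
5\>\>\textbf{parallel for} all $i_0$\\[2pt]
6\>\>\>$x\gets\sum_{i_1,k_1}\alpha_r(i_1,k_1)\,\hat A[i_0,k_0,i_1,k_1,t]$\\[2pt]
7\>\>\>\textbf{parallel for} each term $\pm(i_2,j_2)$ of $\alpha_t$: $\ \textsc{add}(\hat C[i_0,j_0,i_2,j_2,r],\ \pm xf)$\\[2pt]
8\>\textbf{parallel for} all $(i_0,i_1,i_2,j_0,j_1,j_2)$: $\ C[(i_0,i_1,i_2),(j_0,j_1,j_2)]\gets\sum_r\gamma_r(i_1,j_1)\,\hat C[i_0,j_0,i_2,j_2,r]$
\end{tabbing}
\caption{The indices $r$ and $t$ range over $[R]$. Every sum is a parallel sum over the term lists of Lemma~\ref{lem:thin}. Every loop is joined before the statement that follows it.}
\label{fig:alg}
\end{figure*}

\begin{theorem}\label{thm:main}
Assume unit-cost atomic addition. Over any ring, \textsc{Shared-MM} multiplies two $n\times n$ matrices in $O(n^{2.97})$ work and $O(\log^{3/2}n)$ span. For every $p$, it uses $O(n^2+p\log n)$ space under any busy-leaves scheduler.
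\end{theorem}

\begin{proof}
\para{Correctness}
Expand the value that line~8 assigns to $C[(i_0,i_1,i_2),(j_0,j_1,j_2)]$. Every monomial in it has the form
\begin{multline*}
A[(i_0,i_1',i_2'),(k_0,k_1,k_2)]\\
\cdot B[(k_0,k_1',k_2'),(j_0,j_1',j_2')].
\end{multline*}
Its coefficient is the integer
\begin{multline*}
\Big(\sum_r\alpha_r(i_1',k_1)\beta_r(k_1',j_1')\gamma_r(i_1,j_1)\Big)\\
\cdot\Big(\sum_t\alpha_t(i_2,j_2)\beta_t(j_2',k_2')\gamma_t(i_2',k_2)\Big).
\end{multline*}
By \eqref{eq:brent}, this is $1$ if every primed index equals its unprimed counterpart, and $0$ otherwise. Hence $C=AB$.

\para{Space bound}
Over all batches, each of $\hat A$ and $\hat C$ has
\begin{equation}\label{eq:cells}
n_1n_2\,aD\,R=O\big(\sqrt s\,(n_1a^2)(n_2Dc)\big)=O(\sqrt s\,n^2)
\end{equation}
entries. One batch therefore needs $O(n^2)$ cells, which are allocated once at the root. The tables take $O(n)$ words. Every other frame holds $O(1)$ words, and the spawn tree has depth $O(\log n)$. By the busy-leaves property, these frames occupy $O(p\log n)$ words.

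\para{Work bound}
We count terms. Each costs $O(\log n)$ operations, including its index arithmetic. By \eqref{eq:cells}, lines~1 and~2 handle $O(\sqrt s\,n^2aK)$ terms. Line~8 handles $O(n^2K^2D)$. In one batch, the loop on line~3 has
\[
n_2^2R^2=O(s\,n^2a^2/D^2)
\]
iterations. Line~4 has at most $K^2D^2$ terms per iteration, which gives $O(gs\,n^2a^2K^2)$ over all batches. By \eqref{eq:params},
\[
\max\{aK,\ K^2D,\ a^2K^2\}\le2^{50.7s}\le n^{0.957}.
\]
Lines~6 and~7 run $n_1n_2^2R^2=O(s\,n^3/D^2)$ times, with at most $K$ terms each. Finally,
\[
K/D^2\le2^{-1.65s}=O(n^{-0.031}).
\]
The total is $n^{2.969}\log^{O(1)}n=O(n^{2.97})$.

\para{Time bound}
A batch consists of a constant number of nested or consecutive parallel loops and sums. Each has polynomial length and $O(\log n)$ index arithmetic per item. So a batch has span $O(\log n)$, as does the construction of the tables. There are $O(\sqrt{\log n})$ batches.
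\end{proof}

\subsection{Counting Triangles without Atomic Operations}\label{sec:tri}

Line~7 is the only place where tasks modify a common cell. If we want only a weighted sum of the entries of $AB$, these updates turn into reads.

\begin{theorem}\label{thm:tri}
For $n\times n$ matrices $A,B,E$ over any ring, a race-free algorithm computes $\sum_{i,j}(AB)[i,j]\,E[i,j]$ within the bounds of Theorem~\ref{thm:main}. Serially, the sum can be computed in $O(n^{2.97})$ time with $O(n^2\sqrt{\log n})$ writes outside $O(1)$ registers. Both statements also hold for counting the triangles of an $n$-vertex graph, with $O(\log n)$-bit words.
\end{theorem}

\begin{proof}
Replace line~1 by the computation of
\begin{multline*}
\hat E[i_0,j_0,i_2,j_2,r]\\
=\sum_{i_1,j_1}\gamma_r(i_1,j_1)\,E[(i_0,i_1,i_2),(j_0,j_1,j_2)].
\end{multline*}
By line~8, the desired sum is the entrywise inner product of $\hat C$ and $\hat E$. We may therefore delete line~8 and let line~7 return
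\[
xf\sum_{i_2,j_2}\alpha_t(i_2,j_2)\,\hat E[i_0,j_0,i_2,j_2,r].
\]
The loops on lines~3 and~5 become parallel sums, and the results of the batches are added up. Computing $\hat E$ costs as much as computing $\hat A$, so the bounds are unchanged. Within a batch, each array cell is written once, before any task reads it.

In a serial run, use ordinary loops with running sums. They are nested to constant depth and need $O(1)$ registers. The only other writes fill the tables and the cells counted in \eqref{eq:cells}.

If $A=B=E$ is an adjacency matrix, the sum is six times the number of triangles. All intermediate integers are polynomially bounded.
\end{proof}

\subsection{Discussions}

The algorithm is subcubic although it stores only $O(n^2\sqrt{\log n})$ array entries in its whole lifetime. A recursive algorithm stores far more intermediate entries, and stays small only if the scheduler finishes one subproblem before it opens too many others. \textsc{Shared-MM} does not depend on such an order.

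The span in Theorem~\ref{thm:main} does rely on the cost assigned to \textsc{add}. If additions to one cell are serialized, the span is no longer polylogarithmic. Theorem~\ref{thm:tri} is not affected. The constants make both results purely asymptotic.

\section{MM with Private Workspace Only}\label{sec:private}

We now forbid shared temporary arrays and give each task $O(M)$ words. With blocks of side $b=\sqrt M$, the blocked algorithm spends only $O(n^3/b)$ operations on reading and updating. The excess in \eqref{eq:block} is due to the block products.

Evaluating outer levels of Strassen's algorithm on the fly \cite{Huang} saves block products, but multiplies the reading by $3/2$ per level. We need an outer algorithm that saves a polynomial factor in products and increases the reading by only a constant factor. The symbols $K,r,s,t$ are defined afresh in this section.

\subsection{Many Products for the Price of One}

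\begin{lemma}\label{lem:many}
Let $m$ be a multiple of $3$, let $N=2^{m/3}$, and let $K=\lfloor2^{0.093m}\rfloor$. Over any ring, $K$ independent products of $N\times N$ matrices have a bilinear algorithm with $O(N^3)$ multiplications, whose left, right and output forms have $O(KN^3)$ terms in total. The algorithm is described by $O(Km)$ bits. These can be found deterministically in $K^4m^{O(1)}$ time, and they yield each term in $O(m)$ time.
\end{lemma}

\begin{proof}
\para{The identity}
Give each product $r\in[K]$ a partition $(I_r,J_r,L_r)$ of $[m]$ into three equal parts. For $w\in\{0,1\}^m$ and $U\subseteq[m]$, let $\chi_U(w)=(-1)^{\sum_{\ell\in U}w_\ell}$, and let $\chi=\chi_{[m]}$. Let $A^r,B^r$ be the operands of product $r$, and let $C^r$ be a matrix of formal variables that mark its outputs. Put
\begin{align*}
x_r(w)&=\chi_{I_r\cup L_r}(w)\,A^r[w_{I_r},w_{L_r}],\\
y_r(w)&=\chi_{J_r}(w)\,B^r[w_{L_r},w_{J_r}],\\
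z_r(w)&=C^r[w_{I_r},w_{J_r}],
\end{align*}
and $G_{rst}=\sum_w\chi\,x_ry_sz_t$. The signs cancel in $G_{rrr}$, so it is the trilinear form of product $r$. Moreover,
\begin{multline}\label{eq:many}
\sum_rG_{rrr}=\sum_w\chi\Big(\sum_rx_r\Big)\Big(\sum_sy_s\Big)\Big(\sum_tz_t\Big)\\
-\sum_{r,s,t\text{ not all equal}}G_{rst}.
\end{multline}
The first sum on the right has $2^m$ multiplications and $3K2^m$ terms.

Consider a correction $G_{rst}$. Its three factors do not depend on the bits in $J_r$, $I_s$ and $L_t$, respectively. If some position lies in all three sets, summing $\chi$ over that bit shows that $G_{rst}=0$, and we omit it.

Otherwise the sets $I_s\cap L_t$, $J_r\cap L_t$ and $J_r\cap I_s$ are disjoint. Call their sizes $d_x,d_y,d_z$, and let $d$ be their sum. Only $x_r$ depends on the bits of the first set, so the sum over those bits, with their signs, moves inside the left factor. The other two sets are treated alike. This writes $G_{rst}$ with
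\begin{align*}
&2^m\cdot2^{-d}&&\text{multiplications and}\\
&2^m\big(2^{d_x-d}+2^{d_y-d}+2^{d_z-d}\big)&&\text{terms.}
\end{align*}

\para{Choosing the partitions}
Choose them independently and uniformly. A uniform set $W$ of size $m/3$ arises from including each position independently with probability $1/3$ and conditioning on $|W|=m/3$. This event has probability at least $1/(m+1)$. So for any function $F\ge0$ and any $\mu>0$,
\begin{equation}\label{eq:tilt}
\mathbb E\,F(W)\le(m+1)\,\mathbb E_{\rm ind}\big[F(W)\,\mu^{|W|-m/3}\big],
\end{equation}
where $\mathbb E_{\rm ind}$ refers to independent inclusion.

Suppose that exactly two of $r,s,t$ are equal. Then two of $J_r,I_s,L_t$ are disjoint parts $U,V$ of one partition, and the third is an independent set $W$. Thus $d=|U\cap W|+|V\cap W|$. Applying \eqref{eq:tilt} with $\mu=3/2$ bounds the mean of $2^{-d}$ by $m+1$ times
\[
\Big(\frac{(2+\mu/2)^2(2+\mu)}{27\mu}\Big)^{m/3}\le2^{-0.20m}.
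\]
Each of $2^{d_x-d},2^{d_y-d},2^{d_z-d}$ is at most $2^{-|U\cap W|}$ or $2^{-|V\cap W|}$. With $\mu=5/4$, its mean is at most $m+1$ times
\[
\Big(\frac{(2+\mu/2)(2+\mu)^2}{27\mu}\Big)^{m/3}\le2^{-0.094m}.
\]

Suppose next that $r,s,t$ are distinct. The three sets are independent, and we apply \eqref{eq:tilt} to each with $\mu=3/2$. Under independent inclusion, a position lies in none of the sets with probability $8/27$ and in exactly one with probability $12/27$. It lies in exactly a given two with probability $2/27$. A position in all three makes the cost zero. Counting omitted corrections as zero, the mean of $2^{-d}$ is at most $(m+1)^3$ times
\[
\Big(\frac{8+12\mu+3\mu^2}{27\mu}\Big)^m\le2^{-0.30m}.
\]
The mean of each of $2^{d_x-d},2^{d_y-d},2^{d_z-d}$ is at most $(m+1)^3$ times
\[
\Big(\frac{8+12\mu+4\mu^2}{27\mu}\Big)^m\le2^{-0.21m}.
\]

There are at most $3K^2$ triples of the first kind and $K^3$ of the second. Since $K\le2^{0.093m}$, all four quantities
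\[
K^22^{-0.20m},\ \ K^32^{-0.30m},\ \ K2^{-0.094m},\ \ K^22^{-0.21m}
\]
decay exponentially in $m$. Let $Z$ be the number of terms in the corrections plus $K$ times their number of multiplications. Then $\mathbb E\,Z=O(K2^m)$, and any outcome with $Z\le\mathbb E\,Z$ gives the stated counts.

Such an outcome is found by the method of conditional expectations, fixing one position of one partition at a time. The conditional mean for a single triple is computed in $m^{O(1)}$ time by dynamic programming over the positions, with the unfilled sizes of the parts as the state. There are $Km$ steps and at most $K^3$ triples.
\end{proof}

\subsection{The \textsc{Private-MM} Algorithm}

We use one external result on MM: $\omega\le9/4$ over every field (\cite{OpenAI} over $\mathbb C$, and \cite[Theorem~1.1]{ABZ} in general). So each field has a fixed bilinear algorithm whose recursive use multiplies $b\times b$ matrices in $O(b^{2.255})$ work. With all recursive calls forked, it has $O(\log^2b)$ span and $O(b^2)$ serial space.

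Let $b=\lfloor\sqrt M\rfloor$, and let $m\ge0$ be the largest multiple of $3$ with $2^{1.093m}\le b^3$. Take $N$ and $K$ as in Lemma~\ref{lem:many}. Split $AB$ classically into products of submatrices of side $Nb$, padding implicitly. Arrange these products in groups of $K$. Apply Lemma~\ref{lem:many} to each group, with $b\times b$ blocks as ring elements.

Each multiplication of the lemma becomes one task, and all tasks are forked in parallel. A task has three steps.
\begin{enumerate}
\item Add the blocks of its left form into one private block, and those of its right form into another.
\item Multiply the two blocks recursively.
\item Add the result, with the proper signs, to the blocks of $C$ in its output form.
\end{enumerate}

\begin{theorem}\label{thm:private}
Fix a field and let $1\le M\le n$. \textsc{Private-MM} adds $AB$ to $C$ in $O(n^3/\sqrt M)$ work, and accesses $C$ only by additions. It uses a table that depends only on $M$ and is built serially in $O(M)$ time. Given the table and unit-cost atomic addition, its span is $O(\log^2n)$, and it uses $O(p(M+\log n))$ space under any busy-leaves scheduler.

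For the same range of $M$, the triangles of a graph can be counted from its read-only adjacency matrix in $O(n^3/\sqrt M)$ serial time, with $O(M)$ words of $O(\log n)$ bits.
\end{theorem}

\begin{proof}
\para{Work bound}
We have $K=\Theta(b^{0.279/1.093})$, and this exponent lies between $0.255$ and $0.256$. So a block product costs $O(Kb^2)$, and the table costs $K^4m^{O(1)}=O(M)$. A term costs $O(b^2)$, including the computation of its address. One group therefore costs $O(KN^3b^2)$.

Since $M\le n$, we have $K(Nb)^3\le b^6\le n^3$. Hence padding and an incomplete last group cost only a constant factor, and there are $O(n^3/(KN^3b^3))$ groups. The work is $O(n^3/b)$.

\para{Time and space bounds}
Steps~1 and~3 are parallel loops of atomic additions, and step~2 has span $O(\log^2b)$. The serial space is $S_1=O(M+\log n)$, and $S_p\le pS_1$.

\para{Triangles}
Let $A$ and $B$ be the adjacency matrix. In step~3, evaluate the output form on the adjacency matrix as well, and add its entrywise inner product with the block product to a counter. Ordinary loops over the tasks need $O(M)$ words in total. In step~2, take the bilinear algorithm over $\mathbb Q$, clear its denominators, and divide exactly by the resulting constant on each return from the recursion. All integers then have $O(\log n)$ bits.
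\end{proof}

\subsection{A Matching Lower Bound}

A \emph{bilinear task of width $M$} forms at most $M$ linear combinations of the entries of $B$ and reads some entries of $A$. It then adds to some entries of $C$ values that are bilinear in these entries and combinations. The task may be arbitrarily long. The tasks of \textsc{Private-MM} have this form, as do those of the blocked algorithm.

\begin{theorem}\label{thm:lower}
Suppose that a collection of bilinear tasks of width $M$ adds $AB$ to $C$ for all $n\times n$ matrices over a field. Then its reads of $A$ and its additions to $C$ number at least $2n^3/\sqrt M$ in total.
\end{theorem}

\begin{proof}
Fix a row $i$. Let task $\tau$ read $a_{\tau i}$ entries in row $i$ of $A$ and update $c_{\tau i}$ entries in row $i$ of $C$. Define $\Phi_\tau(B)[k,j]$ to be the coefficient of $A[i,k]$ in what $\tau$ adds to $C[i,j]$.

The linear map $\Phi_\tau$ factors through $M$ linear forms, and its image is supported on $a_{\tau i}c_{\tau i}$ positions. Therefore
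\[
\operatorname{rank}\Phi_\tau\le\min\{M,a_{\tau i}c_{\tau i}\}\le\sqrt M\,\frac{a_{\tau i}+c_{\tau i}}2 .
\]
Correctness forces $\sum_\tau\Phi_\tau$ to be the identity map on $n\times n$ matrices, which has rank $n^2$. Hence $\sum_\tau(a_{\tau i}+c_{\tau i})\ge2n^2/\sqrt M$. Now sum over $i$.
\end{proof}

This bound also explains the arrays of \textsc{Shared-MM}. An iteration of line~3 holds a single linear form of $B$. Tasks of that kind would need $2n^3$ accesses if they worked directly on $A$ and $C$. Encodings that are larger by a factor of only $O(\sqrt{\log n})$ reduce this number by a power of $n$.

\section{Conclusion and Related Works}\label{sec:concl}

\para{Concluding Remarks}
Truly subcubic work is compatible with polylogarithmic span and $O(n^2+p\log n)$ space under work stealing. We proved this for matrix products with unit-cost atomic addition, and for triangle counting without it.

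Three limitations remain. We do not have a race-free algorithm with these bounds for the full product. The exponent $2.97$ is above Strassen's, and we make no claim of cache optimality. Finally, Theorem~\ref{thm:private} covers $M\le n$, whereas its bound would meet $n^{9/4}$ only at $M=n^{3/2}$.

\para{Related Works}
Our questions come from Tang's paper \cite{Tang}, whose \textsc{Tar-MM} algorithm lets all leaves add atomically into shared storage. Tradeoffs that mix serial and parallel recursion levels appear in \cite{MT,CAPS,Ahmad}. One can also change the scheduler. Depth-first scheduling keeps the usual recursion close to its serial space \cite{BGM}, but does not offer the $O(pT_\infty)$ bound on migrations that work stealing does.

Thin products with nearly one multiplication per output are due to Coppersmith \cite{Cop}, building on Sch\"onhage \cite{Sch}. The zero-sum device in Lemma~\ref{lem:thin} is adapted from that construction. Alman and Vassilevska Williams \cite{AVW} recently exploited its sparsity to compute selected entries of a thin product. Equations~\eqref{eq:agg} and~\eqref{eq:many} are instances of Pan's aggregation \cite{Pan}; see \cite{SB} for recent work on aggregating simultaneous products. Indexing products by three-way partitions follows \cite{CW,CKSU}, and transposing a bilinear algorithm goes back to \cite{HM}. Changing the representation of the matrices to shorten the linear forms is the idea of \cite{KS,BS}, where it improves leading constants.

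Section~\ref{sec:shared} adds to these the bound $K\ll D^2$ on the left factors and the pairing with the transpose, which together keep the stored encodings almost quadratic. Section~\ref{sec:private} uses aggregation to bring the cost of the block products down to the cost of reading the blocks.

For an output that is written once, Abrahamson \cite{Abr} proved that $S$ words of workspace force $\Omega(n^3/\sqrt S)$ input reads. Classical blocking matches this in reads \cite{BKW}, though not in operations. His theorem does not cover additive updates, so Theorem~\ref{thm:lower} needs its own argument. Fast MM is possible in place if the operands may be modified and restored \cite{DG}, and with little clean memory if catalytic memory is available \cite{MSW}. Our algorithms use neither resource. Bj\"orklund and Kaski \cite{BK} count triangles in $n^{\omega+o(1)}$ time with space nearly linear in the number of edges, which is quadratic for dense graphs.

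\begin{thebibliography}{99}
\bibitem{Tang} Y. Tang, ``Improving the space-time efficiency of processor-oblivious matrix multiplication algorithms,'' arXiv:1911.05328, 2019.
\bibitem{Ahmad} Z. Ahmad, R. Chowdhury, R. Das, P. Ganapathi, A. Gregory, and M. M. Javanmard, ``Low-depth parallel algorithms for the binary-forking model without atomics,'' arXiv:2008.13292, 2020.
\bibitem{BL} R. D. Blumofe and C. E. Leiserson, ``Scheduling multithreaded computations by work stealing,'' \emph{J. ACM}, vol.~46, 1999.
\bibitem{Strassen} V. Strassen, ``Gaussian elimination is not optimal,'' \emph{Numer. Math.}, vol.~13, 1969.
\bibitem{MT} W. F. McColl and A. Tiskin, ``Memory-efficient matrix multiplication in the BSP model,'' \emph{Algorithmica}, vol.~24, 1999.
\bibitem{CAPS} G. Ballard, J. Demmel, O. Holtz, B. Lipshitz, and O. Schwartz, ``Communication-optimal parallel algorithm for Strassen's matrix multiplication,'' in \emph{SPAA}, 2012.
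\bibitem{OpenAI} OpenAI, ``An upper bound of 9/4 for the matrix multiplication exponent,'' preprint, github.com/openai/math, 2026.
\bibitem{ABZ} A. Amanov, M. van den Berg, and J. Zuiddam, ``Multiplying matrices via polynomials: exposition and barriers,'' arXiv:2610.30054, 2026.
\bibitem{Carson} E. Carson, J. Demmel, L. Grigori, N. Knight, P. Koanantakool, O. Schwartz, and H. V. Simhadri, ``Write-avoiding algorithms,'' in \emph{IPDPS}, 2016.
\bibitem{Gottlieb} A. Gottlieb, R. Grishman, C. P. Kruskal, K. P. McAuliffe, L. Rudolph, and M. Snir, ``The NYU Ultracomputer: designing an MIMD shared memory parallel computer,'' \emph{IEEE Trans. Comput.}, vol.~32, 1983.
\bibitem{Huang} J. Huang, T. M. Smith, G. M. Henry, and R. A. van de Geijn, ``Strassen's algorithm reloaded,'' in \emph{SC}, 2016.
\bibitem{BGM} G. E. Blelloch, P. B. Gibbons, and Y. Matias, ``Provably efficient scheduling for languages with fine-grained parallelism,'' \emph{J. ACM}, vol.~46, 1999.
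\bibitem{Cop} D. Coppersmith, ``Rapid multiplication of rectangular matrices,'' \emph{SIAM J. Comput.}, vol.~11, 1982.
\bibitem{Sch} A. Sch\"onhage, ``Partial and total matrix multiplication,'' \emph{SIAM J. Comput.}, vol.~10, 1981.
\bibitem{AVW} J. Alman and V. Vassilevska Williams, ``Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs,'' arXiv:2610.06783, 2026.
\bibitem{Pan} V. Y. Pan, ``Strassen's algorithm is not optimal: trilinear technique of aggregating, uniting and canceling for constructing fast algorithms for matrix operations,'' in \emph{FOCS}, 1978.
\bibitem{SB} E. Solomonik and M. Bl\"aser, ``Simultaneous matrix multiplication by tensor contraction aggregation,'' arXiv:2610.26563, 2026.
\bibitem{CW} D. Coppersmith and S. Winograd, ``Matrix multiplication via arithmetic progressions,'' \emph{J. Symbolic Comput.}, vol.~9, 1990.
\bibitem{CKSU} H. Cohn, R. Kleinberg, B. Szegedy, and C. Umans, ``Group-theoretic algorithms for matrix multiplication,'' in \emph{FOCS}, 2005.
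\bibitem{HM} J. Hopcroft and J. Musinski, ``Duality applied to the complexity of matrix multiplication and other bilinear forms,'' \emph{SIAM J. Comput.}, vol.~2, 1973.
\bibitem{KS} E. Karstadt and O. Schwartz, ``Matrix multiplication, a little faster,'' \emph{J. ACM}, vol.~67, 2020.
\bibitem{BS} G. Beniamini and O. Schwartz, ``Faster matrix multiplication via sparse decomposition,'' in \emph{SPAA}, 2019.
\bibitem{Abr} K. Abrahamson, ``Time-space tradeoffs for algebraic problems on general sequential machines,'' \emph{J. Comput. Syst. Sci.}, vol.~43, 1991.
\bibitem{BKW} P. Beame, N. Kornerup, and M. Whitmeyer, ``Quantum time-space tradeoffs for matrix problems,'' arXiv:2401.05321, 2024.
\bibitem{DG} J.-G. Dumas and B. Grenet, ``In-place accumulation of fast multiplication formulae,'' in \emph{ISSAC}, 2024.
\bibitem{MSW} A. Morrison Orozco, N. Sheffield, and R. Williams, ``Computing faster with a full memory: catalytic algorithms break time-space lower bounds,'' arXiv:2610.24377, 2026.
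\bibitem{BK} A. Bj\"orklund and P. Kaski, ``How proofs are prepared at Camelot,'' arXiv:1602.01295, 2016.
\end{thebibliography}

\end{document}
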